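# PAC Learning with Noisy Bandit Feedback: False Positives Can Square the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study realizable multiclass PAC learning with bandit feedback when the bit "correct/incorrect" is observed through a noisy channel. Without noise, the sample complexity of a non-trivial class is $\widetilde\Theta(\mathrm{BDS}/\epsilon)$, where $\mathrm{BDS}$ is the bandit DS dimension, defined through pseudo-boxes. We show that a $1\%$ rate of false positives can raise it to $\widetilde\Theta(\mathrm{BDS}^2/\epsilon)$, whereas false negatives are harmless.

More generally, for every channel and every profile of list DS dimensions, we determine the worst-case sample complexity up to logarithmic factors. It is given by a new parameter, the *noisy bandit DS dimension*, which weighs each list DS dimension by a divergence of the channel. We also determine the best case. Two classes with exactly the same pseudo-boxes can lie at opposite ends of this range, so no parameter of pseudo-boxes characterizes the noisy problem class by class.

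The upper bound comes from an algorithm, *ListLadder*, that learns lists of all sizes simultaneously and never needs a certified label.

## 1 Introduction

In multiclass PAC learning with bandit feedback [Daniely et al., 2011], the learner sees i.i.d. unlabeled instances, names one of $K$ labels for each, and is told whether it was right. Hanneke, Meng, Moran and Shaeiri [2026] showed that a non-trivial class $\mathcal H$ has realizable sample complexity $\widetilde\Theta(\mathrm{BDS}(\mathcal H)/\epsilon)$. This can be smaller, by a factor of order $K$, than the classical bound obtained from uniform guessing. Their algorithm, ListCascade, treats every positive answer as a labeled example and uses these examples to learn shorter and shorter lists.

There are two reasons not to trust a positive answer. First, it may be an accident: patients recover after the wrong drug, and annotators or automatic verifiers accept wrong labels. Second, answers may be randomized on purpose, for privacy. One might expect such noise to cost little, as in ordinary classification [Angluin and Laird, 1988]. Indeed, a few repetitions of a question remove its noise. But a PAC learner may never see the same instance twice. This leads to our question:

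> *How much of the saving described by the bandit DS dimension survives when the feedback is noisy?*

The sparse contextual bandit bound of Erez et al. [2026] tolerates flipped bits, but it contains the term $K\log|\mathcal H|/\epsilon$ and so gives up the saving entirely. The noiseless lower bound $\Omega(\mathrm{BDS}(\mathcal H)/\epsilon)$ remains valid. We are not aware of an earlier result deciding between these two behaviors.

### 1.1 Overview of the Main Results

A *channel* is a pair $W=(P_0,P_1)$ of distinct distributions, with densities $p_0,p_1$. The learner observes a draw from $P_1$ after a correct prediction and from $P_0$ after a wrong one. Define

$$c_\ell=\left(\int\frac{(p_1-p_0)^2}{p_1+\ell\,p_0}\right)^{-1},\qquad \ell=1,2,\dots$$

Informally, $c_\ell$ is the factor by which noise slows down testing whether lists of $\ell$ labels contain the true label. Appendix B.1 computes the following cases.

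| Feedback | $c_\ell$ |
|---|---|
| Noiseless | $\Theta(1)$ |
| False-positive rate $\eta\le 1/4$, false-negative rate $\rho\le1/4$ | $\Theta(1+\eta\ell)$ |
| Additive Gaussian noise of variance $\sigma^2\ge1$ | $\Theta(\sigma^2\ell)$ |

Let $d_\ell$ be the $\ell$-DS dimension of $\mathcal H$, which governs learning with lists of size $\ell$ (see Appendix A). We define the **noisy bandit DS dimension** as

$$\mathrm{NDS}_W(\mathcal H)=\max_{1\le L\le K-1}\ L\cdot\min_{1\le\ell\le L}c_\ell\,d_\ell .$$

The minimum expresses a tradeoff. A learner hesitating among about $L$ labels may aim for a list of any smaller size $\ell$. Longer lists have smaller dimension, but they are harder to test.

Write $\mathbf m^W_{\mathcal H}(\epsilon,\delta)$ for the optimal sample complexity. Tildes hide factors polylogarithmic in $K$, $\mathrm{BDS}$, $c_1$, $1/\epsilon$ and $1/\delta$.

**Theorem 1.1.** *For every channel $W$, every non-trivial class $\mathcal H$, and $0<\epsilon,\delta\le1/16$,*

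$$\Omega\!\left(\frac{c_1\,\mathrm{BDS}(\mathcal H)}{\epsilon}\right)\ \le\ \mathbf m^W_{\mathcal H}(\epsilon,\delta)\ \le\ \widetilde O\!\left(\frac{\mathrm{NDS}_W(\mathcal H)}{\epsilon}\right).$$

*Each side is attained, up to logarithmic factors, by a class with exactly the same bandit DS dimension and list DS dimensions as $\mathcal H$.*

**Corollary 1.2.** *Let $B\ge K\ge2$ and $0<\epsilon,\delta\le 1/16$. Among classes with $K$ labels and bandit DS dimension at most $B$, the largest sample complexity is $\widetilde\Theta(c_{K-1}B/\epsilon)$. Moreover, there are two such classes with exactly the same pseudo-boxes whose sample complexities are $\widetilde\Theta(c_{K-1}B/\epsilon)$ and $\widetilde\Theta(c_1B/\epsilon)$.*

For flipped bits, the worst case is therefore

$$\widetilde\Theta\!\left((1+\eta K)\,\frac B\epsilon\right).$$

The false-negative rate does not appear, while false positives start to matter at $\eta\approx1/K$. Taking $K=B$ and $\eta=0.01$ gives $\widetilde\Theta(B^2/\epsilon)$. Nothing worse can occur for a fixed channel, since at most $B+1$ labels are realized at any instance.

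The formula also gives intermediate rates. Suppose $d_\ell=\lfloor K/\ell\rfloor$ for $\ell<\sqrt K$ and $d_\ell=1$ for $\sqrt K\le\ell<K$. The noiseless complexity is $\widetilde O(K/\epsilon)$, and the uniform-guessing bound is $\widetilde O(K^2/\epsilon)$. Under constant noise, the worst case is $\widetilde\Theta(K^{3/2}/\epsilon)$.

### 1.2 Overview of the Techniques

**Why the cascade breaks.** When the learner guesses from a list of $L$ labels, true positives have rate about $1/L$ and false ones have rate $\eta$. One could instead estimate how often each candidate list contains the true label. However, two lists with nearly equal coverage can differ at every instance, so a direct analysis of such estimates gives a $1/\epsilon^2$ rate.

**ListLadder.** We keep one weighted family of list predictors for each dyadic size. If the single-label predictors have a majority at the current instance, we verify their label. Otherwise we explore at a random size. In that case the bottom majority list is empty and the top list is all of $\mathcal Y$, so the true label enters at some rung, and we make progress there. Exploration adds variance only in rounds that already count as mistakes. This yields the $1/\epsilon$ rate.

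**Lower bound.** In the hard class, a label consists of a hidden index and a string of bits. The $j$th bit is an $r_j$-wise independent function of the instance, with $r_j$ roughly proportional to $1/c_{2^j-1}$. Through the channel, the first bit looks completely random. Averaging it out halves the signal, so less independence suffices to hide the second bit, and so on. The decay of $r_j$ keeps the pseudo-boxes small. A martingale argument makes each step valid against adaptive learners.

## 2 Related Work

**Bandit classification.** Zhang, Yang and Wang [2026] refine the noiseless bounds and separate classes of equal bandit DS dimension at exponentially small $\delta$. Their hard class pairs a hidden index with one linear bit and resembles a one-level version of ours. Our separation holds at constant confidence. Hutton, Melrod and Shao [2026] extend pseudo-boxes to noiseless subset queries. Agarwal and Manwani [2020] study flipped bandit feedback for online linear classifiers. The agnostic bound of Erez et al. [2026] is $\widetilde O((s/\epsilon^2+K/\epsilon)\log|\mathcal H|)$ for rewards of expected sparsity $s$, and flipped bits give $s=O(1+\eta K)$.

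**List learning.** Charikar and Pabbaraju [2023] characterized list learnability by the list DS dimensions, and Pabbaraju [2026] obtained the optimal rate. Our cover lemma is the usual passage from learning to compression [David, Moran and Yehudayoff, 2016], applied to unlabeled data as in Hopkins et al. [2022]. List covers also appear in Pabbaraju [2026]. Our weight update is of the Prod type [Cesa-Bianchi, Mansour and Stoltz, 2007].

**Bounded independence.** The idea that noise strengthens bounded independence comes from pseudorandomness [Haramaty, Lee and Viola, 2018; Forbes and Kelley, 2018]. Lemma 4.7 is a version suited to adaptive observers. Lemma 4.6 is a form of the standard hidden-arm argument for bandits.

## 3 Preliminaries

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, with $|\mathcal Y|=K\ge2$ and $d_1<\infty$. We assume that $\mathcal H$ realizes all $K$ labels at some instance. Pointwise relabeling always achieves this [Hanneke et al., 2026, Appendix C]. Thus $d_1\ge\dots\ge d_{K-1}\ge1$ and $\mathrm{BDS}(\mathcal H)\ge K-1$. Following that paper, $\mathcal H$ is *non-trivial* if a pseudo-box with at least two coordinates attains $\mathrm{BDS}(\mathcal H)$. We adopt its measurability conventions, and $\log$ has base $2$.

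The error of a hypothesis is $\mathcal L_{\mathcal D}(h)=\Pr_{\mathcal D}[h(x)\ne y]$, and that of a list predictor is $\mathcal L_{\mathcal D}(g)=\Pr_{\mathcal D}[y\notin g(x)]$. A distribution is *realizable* if some $h\in\mathcal H$ has error zero.

The learner knows $W$. In round $t$:

1. A fresh example $(x_t,y_t)\sim\mathcal D$ is drawn, and the learner sees $x_t$.
2. The learner predicts $\hat y_t\in\mathcal Y$.
3. It sees a fresh draw $o_t$ from $P_1$ if $\hat y_t=y_t$, and from $P_0$ otherwise.

**Definition 3.1 (Sample complexity).** $\mathbf m^W_{\mathcal H}(\epsilon,\delta)$ is the least $m$ for which some learner, given $m$ rounds from any realizable $\mathcal D$, outputs $\hat h$ with $\Pr[\mathcal L_{\mathcal D}(\hat h)>\epsilon]\le\delta$. Learners may be adaptive, randomized and improper.

We use two known results.

**Fact 3.2 [Hanneke et al., 2026].** Without noise, ListCascade learns in $\widetilde O(\mathrm{BDS}(\mathcal H)/\epsilon)$ rounds. These form at most $\log K$ epochs of fixed lengths, and the predictions in an epoch do not depend on that epoch's feedback. For non-trivial $\mathcal H$ and $\epsilon,\delta\le1/16$, every learner needs $\Omega(\mathrm{BDS}(\mathcal H)/\epsilon)$ rounds.

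**Fact 3.3 [Pabbaraju, 2026].** For every $\ell$, there is a deterministic learner with lists of size at most $\ell$ whose expected error on $n$ labeled examples from any realizable distribution is at most $d_\ell/(n+1)$.

We next record some properties of the channel. Put

$$z_\ell=\frac{p_1-p_0}{p_1+\ell p_0}\in[-1,1],\qquad Q_j=P_0+2^{-j}(P_1-P_0).$$

Direct integration gives

$$\mathbb E_{P_1}z_\ell-\mathbb E_{P_0}z_\ell=\mathbb E_{P_1}z_\ell^2+\ell\,\mathbb E_{P_0}z_\ell^2=\frac1{c_\ell},\qquad \mathbb E_{P_1}z_\ell+\ell\,\mathbb E_{P_0}z_\ell=0. \tag{1}$$

From the definition, $c_1\ge1/2$, $c_\ell$ is non-decreasing, and $c_\ell/\ell$ is non-increasing. In particular, $\mathrm{NDS}_W(\mathcal H)\ge\frac12\max\{d_1,K-1\}$.

Let $\mathrm{Hel}^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. Since $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$,

$$\mathrm{Hel}^2(P_0,P_1)\ge\frac1{2c_1},\qquad \mathrm{Hel}^2(P_0,Q_j)\le\frac{1}{2^{j}\,c_{2^{j+1}-1}}. \tag{2}$$

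Finally, given classes $\mathcal H_i$ on disjoint domains, fix a *default* hypothesis in each. Their *gluing* consists of the functions that follow some member of $\mathcal H_i$ on one domain and follow the defaults on all the others.

**Lemma 3.4.** *The pseudo-boxes of a gluing are exactly the pseudo-boxes of its parts.*

*Proof.* Suppose a pseudo-box has coordinates $x,x'$ in different domains. Some vector in it is non-default at $x$, and hence default at $x'$. Its $x'$-neighbor is non-default at both, which is impossible. On a single domain, the gluing restricts to $\mathcal H_i$. ∎

## 4 Algorithm and Analysis

Theorem 1.1 combines the following three statements.

**Theorem 4.1 (Upper bound).** *For every $W$, every $\mathcal H$, and $0<\epsilon,\delta<1/2$,*

$$\mathbf m^W_{\mathcal H}(\epsilon,\delta)=O\!\left(\frac{\mathrm{NDS}_W(\mathcal H)}{\epsilon}\,\log^3K\,\log^2\frac{Kd_1}{\epsilon}\,\log\frac1\delta\right).$$

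**Theorem 4.2 (Lower bounds).** *Let $\mathcal H$ be non-trivial, let $\nu=\mathrm{NDS}_W(\mathcal H)$, and let $0<\epsilon,\delta\le1/16$.*

*(a) We have $\mathbf m^W_{\mathcal H}(\epsilon,\delta)=\Omega(c_1\mathrm{BDS}(\mathcal H)/\epsilon)$.*

*(b) There is a class $\mathcal H^+$, depending only on $\mathcal H$ and $W$, with the same bandit and list DS dimensions as $\mathcal H$, such that*

$$\mathbf m^W_{\mathcal H^+}(\epsilon,\delta)=\Omega\!\left(\frac{\nu}{\epsilon\log^3(\nu+2)}\right).$$

**Theorem 4.3 (A noise-tolerant twin).** *For every $\mathcal H$, there is a class $\mathcal H^-$ with exactly the same pseudo-boxes such that, for every $W$, $\mathbf m^W_{\mathcal H^-}(\epsilon,\delta)=\widetilde O(c_1\mathrm{BDS}(\mathcal H)/\epsilon)$.*

To state the algorithm, let $J=\lceil\log K\rceil$ and $\lambda=1/(32J)$. For $0\le j<J$, let $L_j=2^{j+3}$ and let $\ell_j$ minimize $c_\ell d_\ell$ over $1\le\ell\le2^j$. Note that $\ell_0=1$.

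---

**Algorithm 1: ListLadder** (parameters $\alpha$ and $T$)

1. Collect $n$ instances, and build the family $\mathcal G_j$ of Lemma 4.4 with $\ell=\ell_j$ for each $j<J$. Let $w_j$ be uniform on $\mathcal G_j$.
2. For $t=1,\dots,T$:
   - Define $\pi_j(a\mid x)=\sum_g w_j(g)\mathbb 1\{a\in g(x)\}$ and $\mu_j(x)=\{a:\pi_j(a\mid x)>1/2\}$. Set $\mu_J(x)=\mathcal Y$.
   - Let $h_t(x)$ be the element of $\mu_0(x)$, or an arbitrary label if this list is empty. Observe $x_t$.
   - **Verify.** If $\mu_0(x_t)=\{a\}$, predict $a$. Set $j=0$ and $z=z_1(o_t)$.
   - **Explore.** Otherwise, draw $j$ uniformly from $\{0,\dots,J-1\}$. Predict each $a\in\mu_{j+1}(x_t)$ with probability $1/L_j$, and set $z=z_{\ell_j}(o_t)-\mathbb E_{P_0}z_{\ell_j}$. With the remaining probability, predict arbitrarily and skip the update.
   - **Update.** For this $j$ and all $g\in\mathcal G_j$, set
$$w_j(g)\leftarrow w_j(g)\Big(1+\lambda z\big(\mathbb 1\{a\in g(x_t)\}-\pi_j(a\mid x_t)\big)\Big).$$
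3. Return $h_t$ for a uniformly random $t\in[T]$.

---

The lists in $\mathcal G_j$ have size at most $2\ell_j-1$. Hence $|\mu_0(x)|\le1$ and $|\mu_{j+1}(x)|\le L_j$, so the predictions are well defined. The update preserves total weight, and it preserves positivity because $|z|\le2$.

### 4.1 Proof of Theorem 4.1

We begin with the families $\mathcal G_j$.

**Lemma 4.4 (List covers from unlabeled data).** *For $0<\alpha<1/2$, there is $n=O\big(\frac{d_1}\alpha\log^2\frac{d_1}\alpha\big)$ with the following property. For each $\ell<K$, from $n$ unlabeled instances one can build a family $\mathcal G$ of predictors with lists of size at most $2\ell-1$ such that, for every realizable $\mathcal D$,*

$$\ln|\mathcal G|=O(d_\ell\log^2(nK)),\qquad \mathbb E\min_{g\in\mathcal G}\mathcal L_{\mathcal D}(g)\le\alpha .$$

*Proof.* Let $r=\lceil8\ln(2n)\rceil$. Given $r$ realizable samples of size $4d_\ell$, run the learner of Fact 3.3 on each. Their *vote* lists the labels that appear in more than half of the outputs, so it has size at most $2\ell-1$. Let $\mathcal G$ contain all votes whose instances are among the $n$ observed ones. With $q=4rd_\ell$, we have $|\mathcal G|\le(nK)^q$.

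Let $S$ be the sample with its true labels. For every distribution on $S$, Fact 3.3 provides a $4d_\ell$-tuple from $S$ whose output has error at most $1/4$. By the minimax theorem, some distribution over tuples misses each example of $S$ with probability at most $1/4$. By Hoeffding's inequality, the vote of $r$ independent draws misses a given example with probability at most $e^{-r/8}\le1/(2n)$. Thus some vote built from $q$ examples of $S$ is correct on all of $S$.

For fixed indices, the vote is independent of the other examples. So the probability that some such vote has error above $\alpha/2$ and is correct on $S$ is at most $n^q(1-\alpha/2)^{n-q}$. This is at most $\alpha/2$ for a suitable $n$ of the stated order. ∎

Let $g_j$ be a member of $\mathcal G_j$ with least error. Define the potential

$$\Phi=\sum_{j<J}\Gamma_j\ln w_j(g_j),\qquad \Gamma_j=\frac{JL_jc_{\ell_j}}{\lambda}.$$

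**Lemma 4.5 (Progress in one round).** *Condition on the past and on the current example $(x,y)$, and let $e_j=\mathbb 1\{y\notin g_j(x)\}$. The expected increase of $\Phi$ is at least*

$$\tfrac14\,\mathbb 1\{\mu_0(x)\ne\{y\}\}-9J\sum_{j<J}e_j .$$

*Proof.* Write $\theta_j(a)=\mathbb 1\{a\in g_j(x)\}-\pi_j(a\mid x)$. An update of $w_j$ adds $\ln(1+u)$ to $\ln w_j(g_j)$, where $u=\lambda z\theta_j(a)$. Since $|u|\le1/16$, we have $\ln(1+u)\ge u-u^2$.

*Verification rounds.* By (1), $\mathbb Ez=1/(2c_1)$ if $a=y$, and $\mathbb Ez=-1/(2c_1)$ otherwise. In both cases $\mathbb Ez^2\le1/c_1$. Also, $\Gamma_0\lambda/c_1=8J$.

Suppose $e_0=0$, so that $g_0(x)=\{y\}$. Then $\theta_0(a)\ge0$ if $a=y$, and $\theta_0(a)<-1/2$ otherwise. The expected increase is therefore at least

$$8J\,|\theta_0(a)|\left(\tfrac12-\lambda\right)\ge\mathbb 1\{a\ne y\}.$$

If $e_0=1$, it is at least $-8J(\frac12+\lambda)\ge-8J$. Both cases give the claim.

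*Exploration rounds.* At rung $j$, equation (1) gives

$$\mathbb E_{P_0}z=0,\qquad \mathbb E_{P_1}z=\frac1{c_{\ell_j}},\qquad \mathbb E_{P_0}z^2\le\frac1{\ell_jc_{\ell_j}},\qquad \mathbb E_{P_1}z^2\le\frac2{c_{\ell_j}}.$$

Moreover, $\sum_a\theta_j(a)^2\le\sum_a|\theta_j(a)|\le4\ell_j$. Each pair $(j,a)$ with $a\in\mu_{j+1}(x)$ is selected with probability $1/(JL_j)$. Hence the $j$th term of $\Phi$ increases in expectation by at least

$$\mathbb 1\{y\in\mu_{j+1}(x)\}\,\theta_j(y)-6\lambda\ \ge\ \tfrac12\mathbb 1\{y\in\mu_{j+1}(x)\setminus\mu_j(x)\}-e_j-\frac1{4J}.$$

The inequality uses $\theta_j(y)=1-\pi_j(y\mid x)-e_j$. Since $\mu_0(x)=\emptyset$ and $\mu_J(x)=\mathcal Y$, the indicator on the right equals one for some $j$. Summing over $j$ gives at least $\frac14-\sum_je_j$. ∎

*Proof of Theorem 4.1.* The potential starts at $-\sum_j\Gamma_j\ln|\mathcal G_j|$ and is never positive. Sum Lemma 4.5 over the rounds and take expectations. The output $\hat h$ satisfies

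$$\mathbb E\,\mathcal L_{\mathcal D}(\hat h)\le\frac4T\sum_{j<J}\Gamma_j\,\mathbb E\ln|\mathcal G_j|+36J^2\alpha .$$

For $j<J$ we have $2^j\le K-1$, and so $2^jc_{\ell_j}d_{\ell_j}\le\mathrm{NDS}_W(\mathcal H)$. The sum is therefore $O(J^3\,\mathrm{NDS}_W(\mathcal H)\log^2(nK))$. Choosing

$$\alpha=\Theta(\epsilon/J^2),\qquad T=\Theta\big(J^3\,\mathrm{NDS}_W(\mathcal H)\log^2(nK)/\epsilon\big)$$

makes the expected error at most $\epsilon/32$. We have $n=O(T)$, because $d_1\le2\,\mathrm{NDS}_W(\mathcal H)$.

Now perform $R=O(\log(1/\delta))$ independent runs and return their plurality vote. Call a run *good* if its error is at most $\epsilon/4$. Each run is good with probability at least $7/8$, so with probability at least $1-\delta$ there are at least $3R/4$ good runs. Wherever the plurality errs, at least $R/4$ good runs err. Its error is thus at most $(R\epsilon/4)/(R/4)=\epsilon$. ∎

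### 4.2 Proof of Theorem 4.2

Both parts end with the same observation.

$(\ast)$ *Suppose a region has mass $16\epsilon$ and, for a random target, the expected error conditional on this region is at least $1/4$. Then for some target the error exceeds $\epsilon$ with probability at least $3/16>\delta$.*

This holds because a $[0,1]$-valued variable of mean at least $1/4$ exceeds $1/16$ with probability at least $3/16$.

**Lemma 4.6 (A hidden index).** *Let $u$ be uniform on a set of size $A$. A procedure makes at most $m$ adaptive probes. A probe naming $u$ is a* hit *and is answered from $Q_j$. All other probes are answered from $P_0$. For an integer $n\ge1$, put*

$$\tau=\frac m{An}+\sqrt{\frac{n}{2^jc_{2^{j+1}-1}}}.$$

*Then the procedure makes at least $n$ hits with probability at most $\tau$, and it outputs $u$ with probability at most $1/A+\tau$.*

*Proof.* Consider a null run in which hits are also answered from $P_0$. This run is independent of $u$. It outputs $u$ with probability at most $1/A$, and by Markov's inequality it makes at least $n$ hits with probability at most $m/(An)$.

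Give both runs the same seed and the same answers to non-hits, and optimally couple their first $n$ answers to hits. This coupling fails with probability at most $\sqrt{n\,\mathrm{Hel}^2(P_0,Q_j)}$, which (2) bounds by the second term of $\tau$. If it succeeds and the null run makes fewer than $n$ hits, the two runs coincide. ∎

*Proof of Theorem 4.2(a).* Let $B=\mathrm{BDS}(\mathcal H)$. A noiseless learner can simulate the channel, so Fact 3.2 settles the case $c_1<100$.

Otherwise, we use the hard distribution of Hanneke et al. [2026]. Take a pseudo-box on $x_1,\dots,x_d$ with $d\ge2$, $\sum_iN_i=B$, and $N_1$ smallest. Give $x_1$ mass $1-16\epsilon$, and divide the rest among $x_2,\dots,x_d$ in proportion to $N_i$. Choose the target's restriction uniformly from the pseudo-box.

Let $n=\lfloor c_1/100\rfloor$, and allow at most $nB/(3200\epsilon)$ rounds. For $i\ge2$, the expected number of visits to $x_i$ is at most $nN_i/100$. Condition on the instance sequence and on the other coordinates of the target. The label at $x_i$ is then uniform on at least $N_i+1$ values. Lemma 4.6 with $j=0$, averaged over the conditioning, shows that it is predicted correctly with probability at most $0.5+0.01+0.1$. Now apply $(\ast)$. ∎

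Part (b) rests on the next lemma.

**Lemma 4.7 (Bounded independence under adaptive observation).** *Let $\xi_1,\dots,\xi_m$ be bounded martingale differences for a filtration $(\mathcal F_t)$, with $\sum_t\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\le V$ almost surely. Let $(\sigma_1,\dots,\sigma_{m+1})$ be a vector of $r$-wise independent uniform signs, independent of $\mathcal F_m$. Put $Z_t=\prod_{i\le t}(1+\sigma_i\xi_i)$. For $0\le t\le m$ and every $\mathcal F_t$-measurable $\psi$ with $|\psi|\le1$,*

$$\big|\mathbb E[\psi(Z_t-1)]\big|\le2^{1-r}e^{2V},\qquad \big|\mathbb E[\psi\,\sigma_{t+1}Z_t]\big|\le2^{1-r}e^{2V}.$$

*Proof.* Expand $G(\zeta)=\prod_{i\le t}(1+\zeta\sigma_i\xi_i)=\sum_qS_q\zeta^q$, and write $v_i=\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]$. Fix the signs and a complex $\zeta$ with $|\zeta|=2$. Then

$$\mathbb E\big[\,|1+\zeta\sigma_i\xi_i|^2\mid\mathcal F_{i-1}\big]=1+4v_i\le e^{4v_i}.$$

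So the partial products of $|1+\zeta\sigma_i\xi_i|^2e^{-4v_i}$ form a supermartingale, which gives $\mathbb E|G(\zeta)|^2\le e^{4V}$. Averaging over the circle $|\zeta|=2$ yields $\sum_q4^q\,\mathbb ES_q^2\le e^{4V}$. Hence $\mathbb E|S_q|\le2^{-q}e^{2V}$.

Each monomial of $S_q$ contains $q$ distinct signs. Therefore $\mathbb E[\psi S_q]=0$ for $1\le q\le r$, and $\mathbb E[\psi\sigma_{t+1}S_q]=0$ for $0\le q<r$. Since $Z_t=\sum_qS_q$ and $S_0=1$, summing over $q\ge r$ proves both bounds. ∎

**The construction.** Let $L$ attain the maximum defining $\nu$, and let $k=\lfloor\log(L+1)\rfloor$. Then $2\le2^k\le K$. Abbreviate $\bar c_j=c_{2^j-1}$ and $\bar d_j=d_{2^j-1}$. By the choice of $L$,

$$\bar c_j\bar d_j\ge\nu/2^{k+1}\qquad(1\le j\le k). \tag{3}$$

Set

$$b=\lceil2\log(\nu+2)\rceil+7,\qquad M=\left\lfloor\frac{\nu}{2^{17}\,2^k\,b^3}\right\rfloor,\qquad m=2^kM.$$

Since $K\le2\nu+1$, we have $k\le b$. If $M=0$, then $\nu=O(Kb^3)=O(\mathrm{BDS}(\mathcal H)b^3)$, and $\mathcal H^+=\mathcal H$ works by part (a). So assume $M\ge1$. Then $\nu/(2^{18}b^3)\le m\le\nu$.

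Let $s$ be the number of $j\in[k]$ with $\bar c_j\le10^4M$. By monotonicity, these are $j=1,\dots,s$. For such $j$, put

$$\omega_j=10^4M/\bar c_j\ge1,\qquad r_j=\lceil5b\omega_j\rceil\le6b\omega_j .$$

By (3) and the choice of $M$,

$$k\,b\,r_j\le\bar d_j. \tag{4}$$

Let $\mathbb F$ be the field with $2^b$ elements, and fix a balanced map $\chi:\mathbb F\to\{\pm1\}$. Identify $[2^{k-s}]\times\{\pm1\}^s$ with a subset of $\mathcal Y$. The class $\mathcal P$, on the domain $\mathbb F\cup\{\bot\}$, consists of all functions that take one common label at $\bot$ and satisfy

$$h(x)=\big(u,f_1(x),\dots,f_s(x)\big)\qquad(x\in\mathbb F).$$

Here $u\in[2^{k-s}]$, and $f_j$ is $\chi$ composed with a polynomial of degree less than $r_j$. There are at most $2^{br_j}$ choices of $f_j$.

The *random target* has $u$ and all coefficients independent and uniform. By interpolation, the values of $f_j$ at distinct points are then $r_j$-wise independent uniform signs. Let $\mathcal H^+$ be the gluing of $\mathcal H$ and $\mathcal P$.

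**Lemma 4.8.** *$\mathcal H^+$ and $\mathcal H$ have the same bandit and list DS dimensions.*

*Proof.* By Lemma 3.4, it suffices to examine the pseudo-boxes of $\mathcal P$. Those with one coordinate have $N_1\le K-1$, and $\mathcal H$ already has such a pseudo-box.

Take a pseudo-box with at least two coordinates. None of them is $\bot$, so neighbors share the value of $u$. We may therefore keep only the vectors with one value of $u$. Let $D_\ell$ be the number of coordinates with $N_i\ge\ell$. Project onto these coordinates, and erase from every label the bits $f_j$ with $2^j\le\ell$.

At most $\ell$ labels are identified with one another by this erasure. So any $\ell+1$ distinct labels leave at least two distinct images, and the resulting set is a pseudo-cube. It has at least $2^{D_\ell}$ vectors (Appendix A), each determined by the unerased functions. By (4),

$$D_\ell\le\sum_{j\le s:\ 2^j>\ell}br_j\le\frac1k\sum_{j\le s:\ 2^j-1\ge\ell}\bar d_j\le d_\ell .$$

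Summing the second-to-last expression over $\ell$ gives

$$\sum_iN_i=\sum_\ell D_\ell\le\frac1k\sum_{j\le s}(2^j-1)\bar d_j\le\mathrm{BDS}(\mathcal H).\qquad∎$$

**Lemma 4.9.** *Fix distinct $x_1,\dots,x_{m+1}\in\mathbb F$ and draw the random target. After one round on each of $x_1,\dots,x_m$, any learner predicts the label of $x_{m+1}$ correctly with probability at most $0.64$.*

*Proof.* If $s=0$, then $c_1>10^4M$. Lemma 4.6 with $A=2^k$, $j=0$ and $n=100M$ gives the bound $0.61$. So assume $s\ge1$. Fix the learner's seed, and regard its final prediction as round $m+1$.

*Hybrid experiments.* Write the prediction in round $t$ as $(\hat u_t,\hat v_{t,1},\dots,\hat v_{t,s})$. Call it a *$j$-hit* if $\hat u_t=u$ and $\hat v_{t,i}=f_i(x_t)$ for all $i>j$. Predictions not of this form are never hits, and we set their $\hat v_{t,i}$ to $1$. Let $H_t^j$ indicate a $j$-hit. Then

$$H_t^{j-1}=\tfrac12H_t^j\big(1+\hat v_{t,j}f_j(x_t)\big). \tag{5}$$

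In *experiment $j$*, for $0\le j\le s$, the feedback is drawn from $Q_j$ on a $j$-hit and from $P_0$ otherwise. Write $\mathbb E_j$ for its expectation. Experiment $0$ is the real one.

We track the number of hits using the budgets $n_*=100\cdot2^sM$ and $n_j=10^4k2^jM$. Define

$$I_t^s=\mathbb 1\Big\{\sum_{i<t}H_i^s<n_*\Big\},\qquad I_t^{j-1}=I_t^j\cdot\mathbb 1\Big\{\sum_{i<t}H_i^j<n_j\Big\}.$$

These indicators are non-increasing in $t$. Put

$$\kappa_j=\mathbb E_j\sum_{t\le m}I_t^jH_t^j,\qquad a_j=\mathbb E_jI_{m+1}^j .$$

*The top experiment.* By definition, $\kappa_s\le n_*$. We claim that $a_s\ge0.89$. If $s=k$, then $n_*>m$ and $a_s=1$. Otherwise $\bar c_{s+1}>10^4M$. Lemma 4.6, with $A=2^{k-s}$, $j=s$ and $n=n_*$, then gives $\tau\le0.01+0.1$.

*From experiment $j$ to experiment $j-1$.* Let $\mathcal F_t$ be generated by $u$, $f_{j+1},\dots,f_s$ and $o_1,\dots,o_t$. In experiment $j$, the function $f_j$ is independent of $\mathcal F_m$. The variables $H_t^j$, $I_t^{j-1}$ and $\hat v_{t,j}$ are $\mathcal F_{t-1}$-measurable.

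The two experiments differ only on $j$-hits. There, experiment $j-1$ uses $Q_{j-1}$ or $P_0$, according to whether $\hat v_{t,j}f_j(x_t)$ is $1$ or $-1$. In both cases, the density with respect to $Q_j$ is

$$1+\hat v_{t,j}f_j(x_t)\,z_{2^j-1}.$$

By (1), under $Q_j$ the function $z_{2^j-1}$ has mean zero and second moment $1/(2^j\bar c_j)$. Thus, in experiment $j$, the variables

$$\xi_t=I_t^{j-1}H_t^j\,\hat v_{t,j}\,z_{2^j-1}(o_t)$$

are martingale differences. At most $n_j$ rounds have $I_t^{j-1}H_t^j=1$, so the conditional variances sum to at most

$$V=\frac{n_j}{2^j\bar c_j}=k\omega_j\le b\omega_j.$$

We apply Lemma 4.7 with $\sigma_t=f_j(x_t)$. The choice of $r_j$ gives $2^{1-r_j}e^{2V}\le\beta:=2^{-b}$. On the event $I_t^{j-1}=1$, the likelihood ratio of the first $t-1$ rounds is exactly $Z_{t-1}$. Hence, for $t\le m+1$ and every $\mathcal F_{t-1}$-measurable $\psi$ with $|\psi|\le I_t^{j-1}$,

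$$|\mathbb E_{j-1}\psi-\mathbb E_j\psi|\le\beta,\qquad|\mathbb E_{j-1}[\psi f_j(x_t)]|\le\beta. \tag{6}$$

Combining (5), (6) and $I_t^{j-1}\le I_t^j$ gives

$$\mathbb E_{j-1}[I_t^{j-1}H_t^{j-1}]\le\tfrac12\,\mathbb E_j[I_t^jH_t^j]+\beta\qquad(t\le m+1). \tag{7}$$

In particular, $\kappa_{j-1}\le\kappa_j/2+m\beta$. Next, if $I_{m+1}^j=1$ and $I_{m+1}^{j-1}=0$, then $\sum_{t\le m}I_t^jH_t^j\ge n_j$. Markov's inequality and (6) therefore give

$$a_{j-1}\ge a_j-\kappa_j/n_j-\beta .$$

*Conclusion.* We have $(k+1)\beta\le m\beta\le0.01$. Downward induction gives $\kappa_j\le100\cdot2^jM+1$, and so $\kappa_j/n_j\le0.0101/k$. Consequently, $1-a_0\le0.11+0.0101+k\beta$. By (7) with $j=1$ and $t=m+1$, the probability of a correct final prediction is at most

$$\mathbb E_0[I^0_{m+1}H^0_{m+1}]+1-a_0\le\tfrac12+0.1201+(k+1)\beta\le0.64.\qquad∎$$

*Proof of Theorem 4.2(b).* Since $2^b\ge128(m+2)^2$, a sequence of $m+1$ uniform points of $\mathbb F$ has no repetition with probability at least $0.99$. By Lemma 4.9, every $m$-round learner has expected error at least $0.35$ under the uniform distribution on $\mathbb F$.

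Now give $\bot$ mass $1-16\epsilon$ and spread the rest uniformly over $\mathbb F$. A learner with at most $m/(320\epsilon)$ rounds sees more than $m$ points of $\mathbb F$ with probability at most $0.05$. An $m$-round learner for the uniform distribution can simulate it, by generating the rounds at $\bot$ itself and giving up if it runs out of examples. So the expected error conditional on $\mathbb F$ is at least $0.30$.

Observation $(\ast)$, the bound $m\ge\nu/(2^{18}b^3)$, and Lemma 4.8 finish the proof. ∎

### 4.3 Proof of Theorem 4.3

There are finitely many distinct sets $\mathcal H|_S\subseteq\mathcal Y^{|S|}$ with $1\le|S|\le d_1$. Regard each as a class on its own copy of $[|S|]$. Let $\mathcal H^-$ be the gluing of these classes and of a one-hypothesis class on a point $\bot$.

A pseudo-box of $\mathcal H$ has at most $d_1$ coordinates, so by Lemma 3.4 the two classes have the same pseudo-boxes. Every member of $\mathcal H^-$ differs from the all-default hypothesis $h^\circ$ on at most $d_1$ points. We use this to ignore rare instances and to repeat predictions on frequent ones.

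**Finding the frequent instances.** Let $\theta=\epsilon/(8d_1)$. Draw two unlabeled samples, each of size $O(\theta^{-1}\log(1/(\theta\delta)))$. Let $U$ consist of the points of the first sample whose frequency in the second is at least $2\theta$. By Chernoff and union bounds, with probability at least $1-\delta/4$, the set $U$ contains every point of mass at least $4\theta$ and no point of mass below $\theta$.

**Simulating noiseless feedback.** Replace every instance outside $U$ by $\bot$, whose label is known. Run ListCascade on the resulting distribution with parameters $(\epsilon/2,\delta/4)$. It uses $m_0=\widetilde O(\mathrm{BDS}(\mathcal H)/\epsilon)$ rounds. For a sufficiently large constant $C$, put

$$n=m_0+\left\lceil\frac C\theta\log\frac K{\theta\delta}\right\rceil,\qquad r=\left\lceil4c_1\ln\frac{4m_0}\delta\right\rceil .$$

By Fact 3.2, we may postpone an epoch's feedback until the epoch ends. After each epoch, take $4rn$ extra rounds. Since $|U|\le1/\theta$, Chernoff and union bounds show that, with probability at least $1-\delta/4$, every $x\in U$ occurs at most $2n\mathcal D(x)$ times in each epoch and at least $2rn\mathcal D(x)$ times in the extra rounds that follow it.

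We can therefore repeat each pending prediction $r$ times at its own instance, and decide whether it was correct by a likelihood-ratio test. By (2), each test fails with probability at most

$$\Big(\int\sqrt{p_0p_1}\Big)^r\le e^{-r/(4c_1)}\le\frac{\delta}{4m_0}.$$

**The output.** With probability at least $1-\delta$, all these events hold and the simulation agrees with a successful noiseless run. Output that run's hypothesis on $U$, and $h^\circ$ elsewhere. The error is at most $\epsilon/2+4\theta d_1=\epsilon$. The number of rounds is $O(rn\log K)$, which is $\widetilde O(c_1\mathrm{BDS}(\mathcal H)/\epsilon)$ because $d_1\le\mathrm{BDS}(\mathcal H)$. ∎

The proof of Corollary 1.2 is deferred to Appendix B.2.

## 5 Conclusion and Future Directions

For every feedback channel, we determined, up to logarithmic factors, the smallest and largest sample complexities compatible with given bandit and list DS dimensions. Without noise the two agree up to such factors. With a constant rate of false positives they can differ by a factor of order $K$, even for classes with identical pseudo-boxes.

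Our bounds are sharp for each profile of dimensions, but they do not locate an individual class within the range. By Corollary 1.2, doing so requires information beyond pseudo-boxes. The two constructions suggest that it should measure how well a question about one instance can be repeated at another. It would also be interesting to treat false-positive rates that depend in an unknown way on the predicted label, and to find computationally efficient versions of ListLadder.

## A Definitions

Two vectors of $\mathcal Y^d$ are *$i$-neighbors* if they differ exactly in coordinate $i$. A non-empty set $F\subseteq\mathcal Y^d$ is a *pseudo-box* with multiplicities $N_1,\dots,N_d\ge1$ if each of its vectors has at least $N_i$ $i$-neighbors in $F$, for every $i$. It is a pseudo-box *of $\mathcal H$* if $F\subseteq\mathcal H|_S$ for some $S\in\mathcal X^d$.

The *bandit DS dimension* $\mathrm{BDS}(\mathcal H)$ is the largest value of $\sum_iN_i$ over pseudo-boxes of $\mathcal H$. The *$\ell$-DS dimension* $d_\ell$ is the largest number of coordinates of a pseudo-box of $\mathcal H$ with all $N_i=\ell$. Thus $\ell d_\ell\le\mathrm{BDS}(\mathcal H)$.

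Projecting a pseudo-box onto some of its coordinates preserves their multiplicities. A *pseudo-cube* is a pseudo-box with all $N_i=1$. A pseudo-cube with $d$ coordinates has at least $2^d$ vectors. This follows by induction, because its last coordinate takes at least two values and each value leaves a pseudo-cube on the other coordinates.

## B Deferred Proofs

### B.1 The channels in Section 1.1

For flipped bits, summing over the two outcomes gives

$$c_\ell=\frac{(1-\rho+\ell\eta)\,(\rho+\ell(1-\eta))}{(\ell+1)(1-\rho-\eta)^2}.$$

This is $\Theta(1+\eta\ell)$ when $\eta,\rho\le1/4$, and it equals $\ell/(\ell+1)$ without noise.

For $P_0=\mathcal N(0,\sigma^2)$ and $P_1=\mathcal N(1,\sigma^2)$,

$$2\big(1-e^{-1/(8\sigma^2)}\big)=\mathrm{Hel}^2(P_0,P_1)\le\frac1{c_1}\le\frac\ell{c_\ell}\le\int\frac{(p_1-p_0)^2}{p_0}=e^{1/\sigma^2}-1 .$$

Both ends are $\Theta(1/\sigma^2)$ for $\sigma\ge1$.

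### B.2 Proof of Corollary 1.2

Taking $\ell=L$ in the definition gives $\mathrm{NDS}_W\le c_{K-1}B$. The upper bound follows from Theorem 4.1.

For the lower bound, let $\mathcal H$ be the gluing of the boxes $[\ell+1]^{\lfloor B/\ell\rfloor}$ for $1\le\ell<K$. By Lemma 3.4, it is non-trivial, with $\mathrm{BDS}(\mathcal H)=B$ and $d_\ell=\lfloor B/\ell\rfloor\ge B/(2\ell)$. Since $c_\ell/\ell$ is non-increasing,

$$\mathrm{NDS}_W(\mathcal H)\ge(K-1)\min_{\ell<K}\frac{c_\ell B}{2\ell}=\frac{c_{K-1}B}2 .$$

By Theorems 4.1 and 4.2(b), the class $\mathcal H^+$ has sample complexity $\widetilde\Theta(c_{K-1}B/\epsilon)$. The class $(\mathcal H^+)^-$ has the same pseudo-boxes as $\mathcal H^+$. By Theorems 4.2(a) and 4.3, its sample complexity is $\widetilde\Theta(c_1B/\epsilon)$. ∎
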